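\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\title{Optimal Steady-State Regulation Without an Upper Bound on the Curvature of the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether one gradient-feedback regulator can serve all costs that share a minimizer map and a strong convexity bound, however large their curvature. We consider single-output lower-triangular plants of relative degree $r\ge2$ that satisfy immersion conditions and have input-to-state stable, locally exponentially stable internal dynamics. We construct a time-periodic, locally Lipschitz regulator that converges globally for every such cost, at an exponential rate independent of the cost. Its state overshoot and noise gain are $O(\kappa^{1-1/r})$, where $\kappa$ is the condition number of the cost. Two converse results hold on a chain of $r$ integrators, for periodic regulators whose periodic steady states are exponentially stable under the unit quadratic cost. No locally Lipschitz regulator of this kind has a smaller overshoot exponent, and every continuously differentiable one loses exponential stability for some quadratic cost.
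\end{abstract}

\section{Introduction}

Output regulation rests on the internal model principle \cite{FW}. For nonlinear plants, the required steady state is described by the regulator equations \cite{IB}, and under an immersion condition it can be reproduced by a high-gain internal model \cite{BI}. In optimal steady-state regulation (OSSR) the target is the minimizer of a cost, and it has to be found by feedback \cite{Jokic,Lawrence}. He et al.\ \cite{He} recently treated nonlinear plants of relative degree two whose cost is driven by an exo-system and is accessed through its measured gradient. Their regulator has an optimization layer, which generates a reference, and a control layer, which tracks it.

The two layers of \cite{He} need different information about the cost. By \cite[Lemmas 1 and 2]{He}, the optimization layer is tuned from a lower bound on the curvature alone, and it tolerates arbitrarily large, time-varying curvature. The control layer has to dominate the increments of the gradient, so it is retuned when the cost becomes steeper. It is natural to ask whether the complete regulator can do without an upper bound, as its optimization layer does.

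Existing results do not settle this. Timescale separation limits the gain in terms of a Lipschitz constant of the gradient \cite{Hauswirth}. In \cite{BD} any gain is allowed for a stable plant under a dominance condition, which can be enforced by adding an input penalty that shifts the optimum. The internal model design of \cite{BVS} is local and uses a model of the cost. Since curvature acts as a sensor gain, the question also concerns gain margins. Periodic compensation can enlarge these margins \cite{KPT}, and nonlinear dynamic feedback can be necessary for robust stabilization of linear plants \cite{SHW}. Output feedback with an uncertain time-varying sensor gain is studied in \cite{Chen}. The closest result known to us is \cite{Jia}, where adaptive gains give asymptotic regulation to the origin, from the uncertain sensor alone, although the upper bound of its gain is unknown. Here we seek exponential stability of the whole closed loop at a rate common to all gains, with a moving optimum.

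The contribution of this paper is a positive answer for a scalar output and any relative degree $r\ge2$, with two results showing that it is sharp.
\begin{itemize}
\item Under the assumptions of \cite{He}, with a local exponential clause added to the minimum-phase condition, one periodic, locally Lipschitz regulator serves all costs with a given minimizer map and strong convexity bound. Its rate and its bounds on the state do not depend on the cost. Its overshoot and noise gain are $O(\kappa^{1-1/r})$ (Theorem~\ref{th:main}).
\item On a chain of $r$ integrators, every periodic, locally Lipschitz regulator with exponentially stable periodic steady states has worst-case state overshoot at least of order $\kappa^{1-1/r}$ (Theorem~\ref{th:lower}).
\item In the same setting, no $C^1$ regulator is exponentially stabilizing for all costs. For $r\ge3$, costs of constant curvature already defeat it (Theorem~\ref{th:smooth}).
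\end{itemize}
The architecture and the form of the control layer are taken from \cite{He}. The new optimization layer draws on the linearization of a relay by dither \cite{ZS}, zooming quantizers \cite{BL}, and dynamically saturated output injection \cite{AZ}. Vanishing dither also appears in unbiased extremum seeking \cite{YDK}, together with gains that grow in time. In our design all signals are bounded.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:main} contains the design and the three theorems. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $r\ge2$, and let the plant be
\begin{equation}\label{plant}
\begin{cases}
\dot w=s(w),\\
\dot x_0=f_0(x_0,x_1,w),\\
\dot x_i=f_i(x_0,\dots,x_i,w)+b_i(w)x_{i+1},\qquad i=1,\dots,r,
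\end{cases}
\end{equation}
with output $y=x_1$ and input $u=x_{r+1}$. The states $x_1,\dots,x_r$ are scalar and measured. The vectors $w$ and $x_0$ are not measured, and $x_0$ may be absent. All maps are smooth, and $w$ evolves in a compact invariant set $\mathcal W$ on which $0<b_{\min}\le b_i\le b_{\max}$.

\begin{assumption}\label{A:cost}
A smooth function $\pi_1$ and a number $\omega_{\min}>0$ are given. The cost is an unknown member of the class $\mathcal F$ of smooth functions $F(y,w)$ such that
\[
\nabla_yF(\pi_1(w),w)=0,\qquad \nabla_y^2F(y,w)\ge\omega_{\min},\qquad y\in\mathbb R,\ w\in\mathcal W .
\]
\end{assumption}

After dividing the cost by $\omega_{\min}$, we take $\omega_{\min}=1$. The regulator receives $g=\nabla_yF(y,w)+\delta(t)$, where the noise $\delta$ is Lebesgue measurable and $|\delta|\le\bar\delta$. Put $\tilde y=y-\pi_1(w)$. By the mean value theorem,
\begin{equation}\label{sector}
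g=\omega(t)\big(\tilde y+\delta'(t)\big),\qquad \omega(t)\ge1,\quad |\delta'(t)|\le\bar\delta .
\end{equation}

\begin{problem}\label{prob}
Find one finite-dimensional regulator, driven by $x_1,\dots,x_r$ and $g$, that makes the optimal steady state globally attractive and locally exponentially stable for every $F\in\mathcal F$ when $\delta=0$. Determine how the transient has to depend on $F$.
\end{problem}

\begin{assumption}\label{A:imm}
There is a smooth $\pi_0$ with $\mathcal L_s\pi_0=f_0(\pi_0,\pi_1,w)$ on $\mathcal W$. With $\pi_{i+1}=(\mathcal L_s\pi_i-f_i(\pi_0,\dots,\pi_i,w))/b_i$ for $i=1,\dots,r$, there are integers $d_i\ge1$ and smooth functions $\phi_i$ such that, on $\mathcal W$,
\[
\mathcal L_s^{d_i}\pi_i=\phi_i(\Pi_i),\qquad \Pi_i:=\col(\pi_i,\dots,\mathcal L_s^{d_i-1}\pi_i),\qquad i=1,\dots,r+1 .
\]
\end{assumption}

Since $\mathcal W$ is compact, we may take each $\phi_i$ with compact support. Write $\tilde x_i=x_i-\pi_i(w)$.

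\begin{assumption}\label{A:mp}
There are a $C^1$ function $W(\tilde x_0)$ and $\underline\alpha,\bar\alpha,\alpha_0,\alpha_1\in\mathcal K_\infty$, each equal near zero to a positive multiple of the square of its argument, such that for all $w\in\mathcal W$
\[
\underline\alpha(|\tilde x_0|)\le W\le\bar\alpha(|\tilde x_0|),\qquad
\dot W\le-\alpha_0(|\tilde x_0|)+\alpha_1(|\tilde x_1|).
\]
\end{assumption}

\begin{remark}
These are the assumptions of \cite{He}, written for general $r$, except for the quadratic behavior near zero in Assumption~\ref{A:mp}. We add that clause because we ask for an exponential rate.
\end{remark}

\section{Main Results}\label{sec:main}

The first component of a vector $\eta$ is denoted by $\eta^{(1)}$. We write $|\eta|_Q^2=\eta^\top Q\eta$, $\rho_+=\max\{\rho,0\}$, and $\sat_\sigma$ for the projection onto $[-\sigma,\sigma]$. Let $\Phi_i(\eta)=\col(\eta^{(2)},\dots,\eta^{(d_i)},\phi_i(\eta))$, so that $\dot\Pi_i=\Phi_i(\Pi_i)$. Since $\phi_i$ is globally Lipschitz, the high-gain observer construction \cite{GHO} provides a vector $G_i$ and a matrix $Q_i>0$ with
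\begin{equation}\label{hg}
(\eta-\eta')^\top Q_i\big[\Phi_i(\eta)-\Phi_i(\eta')-G_i(\eta-\eta')^{(1)}\big]\le-|\eta-\eta'|_{Q_i}^2
\qquad\text{for all }\eta,\eta' .
\end{equation}

The design has two small parameters, $h\le1/4$ and $\tau\le h^2$, chosen in this order. The letter $c$ denotes positive constants independent of $h$ and $\tau$. The letter $C$ denotes constants that may depend on $h$ but not on $\tau$. Both may change from line to line, and neither depends on the cost or the noise.

\subsection{Design of optimization layer}

Let $q$ be the triangular wave that equals $(-1)^k$ at $t=kh$ and is affine between these instants. The intervals $[kh,kh+\tau]$ are called \emph{windows}. Let $\chi$ be a smooth function with
\[
\chi(t+h)=-\chi(t),\qquad \chi\ge0\text{ on }[0,\tau],\qquad \chi=0\text{ on }[\tau,h],\qquad \int_0^\tau\chi\,dt=1/h .
\]
The optimization layer has states $\xi\in\mathbb R^{d_1}$, $\sigma\ge0$ and $\psi\in\mathbb R$. With $Q=Q_1$, it is
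\begin{equation}\label{opt}
\begin{cases}
\dot\xi=\Phi_1(\xi)-G_1v_0-\ell\,(|\xi|_Q-R)_+\,\xi, & v_0=\sat_\sigma(g/h),\\
\dot\sigma=-\lambda\sigma+p, & p=\min\{(-\chi g)_+,\ |\chi|(\bar\sigma-\sigma)_+\},\\
\dot\psi=h^{-3}(\sigma-\psi), & y^{\rm ref}=\xi^{(1)}+\psi\,q .
\end{cases}
\end{equation}
Here $R=\max_{\mathcal W}|\Pi_1|_Q$ and $\bar\sigma=\max\{|\xi^{(1)}|:|\xi|_Q\le2R+1\}$. The constant $\ell$ is so large that $\frac{d}{dt}|\xi|_Q\le-1$ whenever $|\xi|_Q\ge R+1$ and $|v_0|\le\bar\sigma$. The rate is $\lambda=a/2$, with $a$ given by Lemma~\ref{lem:control} below.

\begin{remark}
The reference sweeps an interval of radius about $\sigma$ around $\xi^{(1)}$. The signal $v_0$ retains essentially only the sign of the gradient. If the minimizer lies in the swept interval, the mean of $v_0$ is close to $\xi^{(1)}-\pi_1(w)$, whatever the curvature. The signal $p$ tests, at each end of the sweep, whether the minimizer lies outside. If so, it enlarges $\sigma$. If not, $p$ is exactly zero, and the size of the gradient has no effect on $\sigma$.
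\end{remark}

The variable $\sigma$ stays nonnegative, decays exponentially while it exceeds $\bar\sigma$, and cannot cross $\bar\sigma$ upwards. Hence, for any signal $g$, the set
\[
\Xi=\{|\xi|_Q\le R+1,\ \ 0\le\sigma\le\bar\sigma,\ \ |\psi|\le\bar\sigma+1\}
\]
is forward invariant. It is reached after a time, and with an excursion, bounded in terms of the initial state. Put $\tilde\xi=\xi-\Pi_1(w)$, $e_0=y^{\rm ref}-\pi_1(w)$ and $e=\col(e_0,\dot e_0)$. In $\Xi$ we have, almost everywhere,
\begin{equation}\label{basic}
|\tilde\xi^{(1)}|\le\bar\sigma,\qquad |\dot{\tilde\xi}|\le c(|\tilde\xi|+\sigma),\qquad |e|\le ch^{-3}(|\tilde\xi|+\sigma+|\psi|).
\end{equation}

\subsection{Design of control layer}

Let $\vartheta_1=x_1-y^{\rm ref}$, and define
\begin{equation}\label{ctrl}
\begin{cases}
\dot\eta_i=\Phi_{i+1}(\eta_i)+G_{i+1}v_i, & 1\le i\le r,\\
v_i=-k_i(\vartheta_i)\vartheta_i,\qquad \vartheta_{i+1}=x_{i+1}-\eta_i^{(1)}-v_i, & 1\le i<r,\\
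v_r=-k_r(\vartheta_r)\vartheta_r+\mu,\qquad u=\eta_r^{(1)}+v_r ,
\end{cases}
\end{equation}
where $\mu=h^2qp$. The term $\mu$ pushes the plant toward the minimizer as soon as a test fails, and is responsible for the exponent $1-1/r$. Put
\[
\tilde\eta_i=\eta_i-\Pi_{i+1}(w),\qquad \bar\eta_i=\tilde\eta_i-G_{i+1}\vartheta_i/b_i(w),\qquad
\zeta=\col(\tilde x_0,\bar\eta_1,\vartheta_1,\dots,\bar\eta_r,\vartheta_r).
\]
A function is of class $\mathcal Q$ if it is $C^1$, positive definite and radially unbounded, and lies between two positive multiples of the squared norm near the origin. The next lemma, proved in Appendix A, makes the gain from $e$ small while the decay rate stays fixed.

\begin{lemma}\label{lem:control}
Under Assumptions~\ref{A:imm} and \ref{A:mp} there is $a\in(0,1/16]$ with the following property. For all $\bar e,\epsilon>0$ there are smooth functions $k_i$, a function $V(\zeta)\ge\vartheta_1^2+\vartheta_r^2$ of class $\mathcal Q$, and a continuous nondecreasing $\Gamma$ with $\Gamma(\bar e)\le\epsilon^2$, such that
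\begin{equation}\label{Vdot}
\dot V\le-4aV+\Gamma(|e|)|e|^2+2b_{\max}\sqrt V\,|\mu|
\end{equation}
almost everywhere along \eqref{plant}, \eqref{ctrl}, for any locally Lipschitz reference and any locally bounded input $\mu$.
\end{lemma}

We apply the lemma with $\epsilon=h^4$ and with $\bar e$ the bound on $|e|$ in $\Xi$ given by \eqref{basic}. Thus $k_i$ and $V$ depend on $h$ but not on $\tau$.

\subsection{Analysis of the closed loop}

The closed-loop error is
\[
z=\col(\tilde x_0,\dots,\tilde x_r,\tilde\eta_1,\dots,\tilde\eta_r,\tilde\xi,\sigma,\psi).
\]
A solution is \emph{settled from} $t_0$ if $(\xi,\sigma,\psi)\in\Xi$ and $V\le1$ for all $t\ge t_0$. Since
\begin{equation}\label{ytilde}
\tilde y=\tilde\xi^{(1)}+\psi q+\vartheta_1,
\end{equation}
a settled solution has $|\tilde y|\le2\bar\sigma+2$. We define the condition number of the cost as
\[
\kappa=\max\{\nabla_y^2F(y,w):\ w\in\mathcal W,\ |y-\pi_1(w)|\le2\bar\sigma+2\}.
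\]
Then $\omega(t)\le\kappa$ in \eqref{sector} along settled solutions. The change of variables between $z$ and $(\zeta,\tilde\xi,\sigma,\psi)$ is smooth in both directions and fixes the origin, and its parameters $(w,q)$ range over a compact set. Also $|v_0|\le\sigma$. Settled solutions therefore satisfy
\begin{equation}\label{equiv}
|z|/C\le|\tilde\xi|_Q+|\psi-\sigma|+\sqrt V+\sigma\le C|z|,\qquad |\dot z|\le C(|z|+p).
\end{equation}

Let $t_1<t_2<\cdots$ be the multiples of $h$ larger than $t_0$, and let $I_j=[t_j,t_{j+1}]$. Let $J_j$ be the initial part of $I_j$ that lies in a window, and let $\varsigma_j=\pm1$ be the sign of $q$ there. For $j\ge1$ we have $J_j=[t_j,t_j+\tau]$, while $J_0$ may be shorter or empty. The signal $p$ vanishes on the rest of $I_j$. Denote the values at $t_j$ by
\[
E_j=|\tilde\xi|_Q,\qquad M_j=|\psi-\sigma|,\qquad Y_j=\sqrt V,\qquad S_j=\sigma,\qquad Z_j=|z|,
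\]
and put
\[
P_j=\int_{I_j}p\,dt,\qquad X_j=E_j+M_j+Y_j,\qquad N_j=E_j+M_j+S_j+P_j,\qquad D_j=Y_j+M_j+hN_j+\bar\delta .
\]
The equation for $\sigma$ gives
\begin{equation}\label{sigma}
\max_{I_j}\sigma\le S_j+P_j\le e^{\lambda(t_n-t_j)}S_n,\qquad n>j .
\end{equation}

The following three lemmas are proved in Appendices B--D. They hold under Assumptions~\ref{A:cost}--\ref{A:mp} if $h$ is small enough and $\tau$ is then small enough, with thresholds independent of $F$ and $\delta$.

\begin{lemma}\label{lem:bound}
There are $\rho_0>0$ and a nondecreasing function $K_1$, independent of $F$ and $\delta$, with the following property. Every solution exists for all $t\ge t_0$, satisfies $|z(t)|\le K_1(Z_0)$, and is settled from $t_0+K_1(Z_0)$. If $Z_0\le\rho_0$, it is settled from $t_0$. A solution settled from $t_0$ satisfies $M_1\le M_0+chN_0$ and
\begin{align}
&|\tilde\xi-\tilde\xi(t_j)|\le chN_j,\quad \sqrt V\le Y_j+chN_j\quad\text{on }I_j, && j\ge0,\label{est1}\\
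&Y_{j+1}^2\le e^{-3ah}Y_j^2+ch^3N_j^2, && j\ge1,\label{est2}\\
&|\psi-\sigma|+|\sigma-S_{j+1}|\le chN_j\quad\text{on }[t_j+2h^2,t_{j+1}], && j\ge1.\label{est3}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:avg}
A solution settled from $t_0$ satisfies, for $j\ge2$,
\begin{equation}\label{est4}
E_{j+1}^2\le(1-h)E_j^2+ch\,(D_j^2+D_{j-1}^2+hN_j^2).
\end{equation}
\end{lemma}

The largest curvature enters only through the next estimate.

\begin{lemma}\label{lem:window}
Let $\Lambda=\kappa\max|\chi|$. A solution settled from $t_0$ satisfies, whenever $J_j$ is nonempty,
\begin{equation}\label{est5}
P_j\le C\Lambda^{1-1/r}\big(C\tau Z_j+\bar\delta-\varsigma_j\tilde y(t_j)\big)_+ .
\end{equation}
\end{lemma}

\begin{theorem}\label{th:main}
Let $r\ge2$ and let Assumptions~\ref{A:cost}--\ref{A:mp} hold. For $h$ small enough, and then $\tau$ small enough, the $2h$-periodic, locally Lipschitz regulator \eqref{opt}, \eqref{ctrl} solves the design part of Problem~\ref{prob}. More precisely, there are a constant $K_0$ and a nondecreasing function $K$ such that the following holds for every $F\in\mathcal F$, every bounded noise, every initial state $z_0=z(t_0)$ with $\sigma(t_0)\ge0$, and all $t\ge t_0$.
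\begin{enumerate}
\item[(i)] $|z(t)|\le K(|z_0|)$.
\item[(ii)] $|z(t)|\le\kappa^{1-1/r}\big(K(|z_0|)\,e^{-\lambda(t-t_0)}|z_0|+K_0\bar\delta\big)$.
\item[(iii)] If $\bar\delta=0$ and $\sigma(t_0)=\bar\sigma$, then $|z(t)|\le K(|z_0|)\,e^{-\lambda(t-t_0)}$.
\end{enumerate}
The regulator, $\lambda$, $K_0$ and $K$ do not depend on $F$.
\end{theorem}

\begin{proof}
Claim (i) is part of Lemma~\ref{lem:bound}. For (ii), suppose first that the solution is settled from $t_0$. For any sequence write $\|X\|_n=\max_{0\le j\le n}e^{a(t_j-t_0)}X_j$. Let $n\ge1$.

Multiply \eqref{est2} by $e^{2a(t_{j+1}-t_0)}$ and iterate, using $\sum_{k\ge0}he^{-ahk}\le c$ and \eqref{est1} for $j=0$. Together with \eqref{est3} and the bound on $M_1$, this gives
\[
\|Y\|_n+\|M\|_n\le cX_0+ch\|N\|_{n-1}.
\]
Since $1-h\le e^{-3ah}$, the same operation applies to \eqref{est4}. With \eqref{est1} for $j=0,1$, it gives
\[
\|E\|_n\le cE_0+c\|D\|_{n-1}+c\sqrt h\,\|N\|_{n-1}.
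\]
Hence $\|X\|_n\le cX_0+ce^{a(t_n-t_0)}\bar\delta+c\sqrt h\,\|N\|_{n-1}$. By \eqref{sigma} and $\lambda<a$,
\[
\|N\|_{n-1}\le\|X\|_n+e^{a(t_n-t_0)}S_n .
\]
For small $h$ we conclude that
\begin{equation}\label{lock}
X_n\le cB_n+c\sqrt h\,S_n,\qquad B_n:=e^{-a(t_n-t_0)}X_0+\bar\delta .
\end{equation}

By \eqref{ytilde} and $q(t_n)=\varsigma_n$, we have $-\varsigma_n\tilde y(t_n)\le cX_n-S_n$. By \eqref{equiv}, $C\tau Z_n\le h(X_n+S_n)$ for small $\tau$. Insert these bounds and \eqref{lock} into \eqref{est5}. For small $h$ we obtain
\begin{equation}\label{jump}
P_n\le C\Lambda^{1-1/r}\,(cB_n-S_n/2)_+,\qquad n\ge1 .
\end{equation}
Also $P_0\le C\Lambda^{1-1/r}(Z_0+\bar\delta)$ by \eqref{est5}. Now fix $h$ and $\tau$. Since
\[
S_n\le e^{-\lambda(t_n-t_0)}S_0+\sum_{j<n}e^{-\lambda(t_n-t_{j+1})}P_j
\]
and $\lambda<a$, both $P_n$ and $S_n$ are at most a fixed multiple of
\[
\kappa^{1-1/r}\big(e^{-\lambda(t_n-t_0)}Z_0+\bar\delta\big).
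\]
By \eqref{lock} and \eqref{equiv}, so is $Z_n$. Gronwall's inequality and \eqref{equiv} give $|z|\le C(Z_j+P_j)$ on each $I_j$. This proves (ii) for settled solutions, with a constant in place of $K$, and so for $|z_0|\le\rho_0$. If $|z_0|>\rho_0$, use (i) up to time $t_0+K_1(|z_0|)$, use the estimate just proved afterwards, and enlarge $K$.

In case (iii), $\sigma(t)\ge\bar\sigma e^{-\lambda(t-t_0)}$. Apply \eqref{lock} and \eqref{jump} from time $t_0+K_1(|z_0|)$ on. The sequence $B_n$ decays at the larger rate $a$. By \eqref{jump}, $p$ therefore vanishes identically after a delay that is bounded in terms of $|z_0|$ alone. From then on $\dot\sigma=-\lambda\sigma$, and (iii) follows from \eqref{lock}, \eqref{equiv} and (i).
\end{proof}

\subsection{Optimality of the exponent and need for nonsmoothness}

Both converse results hold for the benchmark
\begin{equation}\label{chain}
\dot x_i=x_{i+1}\quad(1\le i\le r),\qquad F=\tfrac12\,\omega\cdot(y-\theta)^2,\qquad\delta=0 .
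\end{equation}
The exo-state consists of an unknown constant $\theta\in[-1,1]$, a constant frequency in $[0,1]$, and a point that rotates on the unit circle at that frequency. The curvature $\omega\ge1$ is a smooth function of this point. Assumptions~\ref{A:cost}--\ref{A:mp} hold. Every smooth periodic signal $\omega(t)\ge1$ of period at least $2\pi$ is obtained in this way.

Consider a finite-dimensional regulator driven by $x_1,\dots,x_r$ and $g$, which is continuous and $T$-periodic in time. Time-invariant regulators are included, and by passing to a multiple we may take $T\ge2\pi$. The regulator and the plant form a system
\begin{equation}\label{open}
\dot{\mathbf z}=f(t,\mathbf z,g),
\end{equation}
closed by $g=\omega(t)(y-\theta)$. Its state space is a Euclidean space or a forward invariant closed half-space. The map $f$ is locally Lipschitz in $(\mathbf z,g)$, uniformly in $t$.

We call the regulator \emph{nominally exponential} if the closed loop with $\omega\equiv1$ has, for each $\theta$, a $T$-periodic solution $\mathbf z_\theta$ with $y\equiv\theta$, depending on $\theta$ in a Lipschitz way, and there are $K_*,\lambda_*,\rho_*>0$ such that
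\begin{equation}\label{nominal}
|\mathbf z(t)-\mathbf z_\theta(t)|\le K_*e^{-\lambda_*(t-t_0)}|\mathbf z(t_0)-\mathbf z_\theta(t_0)|,\qquad t\ge t_0,
\end{equation}
whenever the initial distance is at most $\rho_*$. The regulator of Theorem~\ref{th:main} has this property. Since $g\equiv0$ along $\mathbf z_\theta$, this solution is a steady state for every curvature.

\begin{theorem}\label{th:lower}
Let $r\ge2$, and consider a nominally exponential, locally Lipschitz, periodic regulator for \eqref{chain}. There are $c_*,\kappa_*>0$ with the following property. For all $\kappa\ge\kappa_*$ and $\rho>0$, there are a smooth $T$-periodic curvature with values in $[1,\kappa]$, a value $\theta$, a closed-loop solution, and times $t>t_0$ such that
\[
0<|\mathbf z(t_0)-\mathbf z_\theta(t_0)|<\rho,\qquad
|\mathbf z(t)-\mathbf z_\theta(t)|\ge c_*\,\kappa^{1-1/r}\,|\mathbf z(t_0)-\mathbf z_\theta(t_0)| .
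\]
\end{theorem}

\begin{proof}
We record the gradient produced by a distant minimizer of a shallow cost, and replay a short piece of it with a nearby minimizer of a steep cost. In this proof $\mathbf z_0$ is the steady state for $\theta=0$.

Let $L\ge1$ be a Lipschitz constant of $\theta\mapsto\mathbf z_\theta$, and of $f$ near $(\mathbf z_0(t),0)$. For small $\Delta>0$, let $\mathbf z^*$ be the solution with $\omega\equiv1$, $\theta=\Delta$ and $\mathbf z^*(0)=\mathbf z_0(0)$. By \eqref{nominal}, its output first reaches $\Delta/2$ at a time $t^*\le T_0:=\lambda_*^{-1}\ln(2K_*L)$. On $[0,t^*]$ its gradient signal $g^*$ lies in $[-K_*L\Delta,-\Delta/2]$.

Divide $[0,t^*]$ into $n$ equal pieces. On the $k$th piece, let $\mathbf z^k$ solve \eqref{open} with input $g^*$, starting on $\mathbf z_0$. By Gronwall's inequality all these solutions stay within $O(\Delta)$ of $\mathbf z_0$, so the constant $L$ applies when $\Delta$ is small. Let $\Delta_k$ and $\Delta_k'$ be the values of $|\mathbf z^*-\mathbf z_0|$ and $|\mathbf z^k-\mathbf z_0|$ at the end of the $k$th piece. Then
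\[
\Delta_0=0,\qquad \Delta_k\le e^{LT_0/n}\Delta_{k-1}+\Delta_k',\qquad \Delta_n\ge\Delta/2 .
\]
Hence $\Delta_k'\ge e^{-LT_0}\Delta/(2n)$ for some $k$, which we fix.

Along $\mathbf z^k$ the plant starts at zero and $u=O(\Delta)$. Its output $y^k$ therefore satisfies $|y^k|\le C_1\Delta n^{-r}$, with $C_1>0$ independent of $n$ and $\Delta$. On the $k$th piece set
\[
\theta=2C_1\Delta n^{-r},\qquad
\omega(t)=\frac{g^*(t)}{y^k(t)-\theta}\in\Big[\frac{n^r}{6C_1},\ \frac{K_*Ln^r}{C_1}\Big].
\]
Take $n=\lfloor(C_1\kappa/(K_*L))^{1/r}\rfloor$. For large $\kappa$, the piece is shorter than $T$ and $1\le\omega\le\kappa$. Extend $\omega$ to a continuous $T$-periodic function with the same bounds. Then $\mathbf z^k$ is a closed-loop solution for $(\omega,\theta)$ on that piece.

Its initial distance from $\mathbf z_\theta$ lies in $[\theta,L\theta]$, and is less than $\rho$ for small $\Delta$. Its final distance is at least $\Delta_k'-L\theta$. The ratio of the final to the initial distance is at least
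\[
\frac{e^{-LT_0}}{4C_1L}\,n^{r-1}-1\ \ge\ 2c_*\kappa^{1-1/r}
\]
for a suitable $c_*>0$ and all large $\kappa$. Mollifying $\omega$ preserves its period and its bounds. By continuous dependence, a fine enough mollification retains half of this ratio.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $r\ge2$, and consider a nominally exponential periodic regulator for \eqref{chain} such that $\partial f/\partial(\mathbf z,g)$ exists and is continuous. Then there are smooth $T$-periodic curvatures $\omega\ge1$ for which $\mathbf z_0$ has Floquet multipliers of arbitrarily large modulus. In particular, $\mathbf z_0$ is not exponentially stable for all costs in $\mathcal F$. If $r\ge3$, these curvatures can be taken constant.
\end{theorem}

\begin{proof}
The variational equation along $\mathbf z_0$ has matrix $A(t)+\omega(t)B(t)$, where
\[
A=\frac{\partial f}{\partial\mathbf z},\qquad B=\frac{\partial f}{\partial g}\,\frac{\partial y}{\partial\mathbf z}.
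\]
Since $\dot y=x_2$ does not involve $g$, we have $B(t)^2=0$. For any continuous function $\omega$, let $\mathcal M[\omega]$ be the transition matrix over $[0,T]$, and let $\mathcal D[\omega]=\det(I-\mathcal M[\omega])$. It suffices to show that $\mathcal D$ is unbounded on the admissible curvatures.

Differentiate \eqref{nominal} in the directions that point into the state space. These directions span the whole space, so $\mathcal M[1]^k\to0$ and $\mathcal D[1]\ne0$. The same argument shows, for any curvature, that a multiplier of modulus larger than one excludes exponential stability.

The points $\mathbf z_\theta(0)$ are distinct fixed points of the period map of \eqref{open} with $g\equiv0$, and they accumulate at $\mathbf z_0(0)$. Any limit of the normalized differences $\mathbf z_\theta(0)-\mathbf z_0(0)$ is a unit vector fixed by $\mathcal M[0]$. Thus $\mathcal D[0]=0$.

Let $\Psi_k$ be the transition matrix of $A+B$ over $[kT/n,(k+1)T/n]$, and define
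\[
\mathcal M_n(\gamma)=\prod_{k=0}^{n-1}\Psi_k\Big(I+\frac{\gamma T}{n}B(kT/n)\Big),
\]
with later factors on the left. Then $\mathcal M_n(0)=\mathcal M[1]$. Also $\mathcal M_n(-1)\to\mathcal M[0]$ as $n\to\infty$, because the $k$th factor is then $I+\frac TnA(kT/n)+o(1/n)$, uniformly in $k$. So for some $n$ the polynomial $\gamma\mapsto\det(I-\mathcal M_n(\gamma))$ is nonconstant, and it is unbounded on $\gamma>0$.

For $\gamma>0$, let $\omega$ be $1$ plus smooth nonnegative pulses of area $\gamma T/n$, placed just after the instants $kT/n$. Since $B^2=0$,
\[
\exp(\gamma TB/n)=I+\gamma TB/n .
\]
Hence $\mathcal M[\omega]\to\mathcal M_n(\gamma)$ as the pulses narrow. This proves the first claim.

Now let $r\ge3$ and let $\omega$ be a complex constant. The function $\omega\mapsto\mathcal D[\omega]$ is entire and nonconstant. For $\rho=|\omega|^{1/r}\ge1$, divide $x_i$ by $\rho^i$ and the regulator states by $\rho^r$. In these coordinates $A+\omega B$ has norm $O(\rho)$, so $\mathcal D$ has order at most $1/r<1/2$. By the Phragm\'en--Lindel\"of principle, an entire function of order less than $1/2$ that is bounded on a ray is constant \cite{Boas}. Therefore $\mathcal D$ is unbounded on $[1,\infty)$.
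\end{proof}

\begin{remark}
Theorem~\ref{th:lower} concerns the joint state of plant and regulator, as does Theorem~\ref{th:main}(ii). Smooth adaptive schemes whose gains freeze at values depending on the transient are not nominally exponential. Theorem~\ref{th:smooth} does not exclude that they achieve asymptotic regulation.
\end{remark}

\section{Example}\label{sec:example}

Curvature that varies with the exo-state is a natural feature of OSSR. For instance, the cost simulated in \cite{He} factors as $\frac12(1+2w_1^2)(y-w_1^2)^2$. Its effect can be computed in closed form for \eqref{chain} with $r=2$ and the smooth law $u=-2x_2-g$, which gives
\[
\ddot{\tilde y}+2\dot{\tilde y}+\omega(t)\tilde y=0 .
\]
This loop is exponentially stable for every constant $\omega\ge1$. The restriction $r\ge3$ in the last claim of Theorem~\ref{th:smooth} is therefore necessary. For $\omega\equiv\kappa>1$ and a start from rest,
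\[
x_2(t)=-\tilde y(0)\,\frac{\kappa}{\sqrt{\kappa-1}}\,e^{-t}\sin\big(\sqrt{\kappa-1}\,t\big),
\]
so the overshoot has order $\sqrt\kappa$.

Now let $\omega$ be $1$ plus one narrow pulse of area $\gamma$ in each period $T$. In the limit of zero width, the monodromy matrix of $e^t\tilde y$ is
\[
\begin{pmatrix}1&T\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\gamma&1\end{pmatrix},
\]
with determinant $1$ and trace $2-\gamma T$. The loop is thus unstable for narrow pulses when $\gamma>(2+2\cosh T)/T$. The regulator of Theorem~\ref{th:main} converges at one fixed rate for all of these costs, and its overshoot remains $O(\sqrt\kappa)$.

\section{Conclusion}\label{sec:conclusion}

Under immersion conditions and a locally exponential, input-to-state minimum-phase condition, single-output OSSR needs no upper bound on the curvature of the cost. One periodic Lipschitz regulator gives a common exponential rate, with overshoot $O(\kappa^{1-1/r})$. On integrator chains of length $r\ge2$, and among nominally exponential periodic regulators, this exponent is optimal and continuous differentiability has to be given up. The gains produced by the proof are conservative, and we have not addressed their practical tuning. The case of several regulated outputs remains open, since the sign of the gradient then no longer locates the minimizer.

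\section{Appendix}

\subsection{Proof of Lemma \ref{lem:control}}

The proof combines backstepping with the rescalings of Lyapunov functions in \cite{PW,ST}. Here $\gamma(v)$ denotes any function $\Gamma(|v|)|v|^2$ with $\Gamma\ge0$ continuous and nondecreasing, possibly different at each occurrence. We use three elementary facts.
\begin{itemize}
\item If $\varphi(v,w)$ is smooth and vanishes at $v=0$, then $|\varphi|^2\le\gamma(v)$ for $w\in\mathcal W$.
\item Both $\gamma(v+v')$ and $\gamma(\col(v,v'))$ are bounded by a sum $\gamma(v)+\gamma(v')$.
\item If $\Sigma=\gamma(v)+\gamma(v')$ and $m\ge0$ is continuous and nondecreasing, then $m(\Sigma)\Sigma$ is bounded by a sum of the same form.
\end{itemize}
The last two follow by considering which of the two terms is larger.

\emph{Initial step.} The function $\alpha_0\circ\bar\alpha^{-1}$ is linear near zero. Choose $\nu\in(0,1]$ so that $\alpha(\rho):=\min\{\alpha_0(\bar\alpha^{-1}(\rho)),2\nu\rho\}$ equals $2\nu\rho$ near zero. Let $\varrho$ solve $\varrho'\alpha=2\nu\varrho$, with $\varrho(\rho)=\rho$ near zero. Then $\varrho(\rho)\ge\rho$, the function $U_0=\varrho(W)$ is of class $\mathcal Q$, and
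\[
\dot U_0\le-\nu U_0+\varrho'(W)\big(\alpha_1(|\tilde x_1|)-\alpha(W)/2\big)\le-\nu U_0+\gamma(\tilde x_1).
\]
The last step holds because the bracket is positive only when $W<\alpha^{-1}(2\alpha_1(|\tilde x_1|))$. If $x_0$ is absent, take $U_0=0$ and $\nu=1$.

Put $\nu_i=2^{-i}\nu$, $a=\nu_r/4$, $\vartheta_{r+1}=0$ and $\zeta_i=\col(\tilde x_0,\bar\eta_1,\vartheta_1,\dots,\bar\eta_i,\vartheta_i)$. For $\mu=0$ we construct functions $V_i(\zeta_i)$ of class $\mathcal Q$ with
\begin{equation}\label{induct}
\dot V_i\le-\nu_iV_i+\gamma(\vartheta_{i+1})+\Gamma_i(|e|)|e|^2,\qquad \Gamma_i(\bar e)\le\frac{i+1}{r+1}\,\epsilon^2 .
\end{equation}
Since $\tilde x_1=\vartheta_1+e_0$, a small multiple of $U_0$ serves as $V_0$.

\emph{Inductive step.} Suppose that $V_{i-1}$ and $k_1,\dots,k_{i-1}$ have been chosen. For $1\le l<i$ we have $\tilde x_{l+1}=\vartheta_{l+1}+\tilde\eta_l^{(1)}+v_l$. Successive differentiation gives
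\[
\dot\vartheta_i=b_i\big(\tilde\eta_i^{(1)}+v_i+\vartheta_{i+1}\big)+\varpi_i,
\]
where $\varpi_i$ is a smooth function of $(\zeta_{i-1},\vartheta_i,e,w)$ that vanishes when its first three arguments do. Thus $\varpi_i^2\le\gamma(\zeta_{i-1})+\gamma(\vartheta_i)+\gamma(e)$. The input $v_i$ cancels in
\[
\dot{\bar\eta}_i=\Phi_{i+1}(\Pi_{i+1}+\tilde\eta_i)-\Phi_{i+1}(\Pi_{i+1})
-G_{i+1}\Big(\tilde\eta_i^{(1)}+\vartheta_{i+1}+\frac{\varpi_i}{b_i}+\vartheta_i\,\mathcal L_s\frac1{b_i}\Big).
\]
As $\Phi_{i+1}$ is globally Lipschitz, replacing $\tilde\eta_i$ by $\bar\eta_i$ changes the right side by at most $c|\vartheta_i|$. By \eqref{hg} and Young's inequality, $W_i=|\bar\eta_i|^2_{Q_{i+1}}$ satisfies
\[
\dot W_i\le-W_i+c_i(\varpi_i^2+\vartheta_i^2+\vartheta_{i+1}^2)
\]
for a constant $c_i$.

Write \eqref{induct} at level $i-1$ as $\dot V_{i-1}\le-2\nu_iV_{i-1}+\Sigma$, with $\Sigma=\gamma(\vartheta_i)+\gamma(e)$. For a positive, continuous, nondecreasing $m$, the function $U_i=\int_0^{V_{i-1}}m(\rho)\,d\rho$ satisfies
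\[
\dot U_i\le-\nu_iU_i-\tfrac12\nu_i\,m(V_{i-1})V_{i-1}+m(2\Sigma/\nu_i)\Sigma .
\]
Since $V_{i-1}$ is of class $\mathcal Q$, a large $m$ makes the middle term dominate any given $\gamma(\zeta_{i-1})$. We can therefore arrange that
\[
\dot U_i\le-\nu_iU_i-(c_i+1)\varpi_i^2+\gamma(\vartheta_i)+\hat\Gamma(|e|)|e|^2 .
\]
Choose $\epsilon_i>0$ with $\epsilon_i\hat\Gamma(\bar e)\le\epsilon^2/(r+1)$. By Young's inequality,
\[
\tfrac{d}{dt}\vartheta_i^2\le2b_i\vartheta_iv_i+\epsilon_i(W_i/2+\varpi_i^2)+\vartheta_{i+1}^2+\gamma(\vartheta_i).
\]
Set $V_i=V_{i-1}+\epsilon_i(U_i+W_i)+\vartheta_i^2$ and add these inequalities. The terms that depend on $\vartheta_i$ alone sum to some $\gamma(\vartheta_i)$. Take a smooth $k_i>0$ with $2b_{\min}k_i(\vartheta_i)\vartheta_i^2\ge\gamma(\vartheta_i)+\vartheta_i^2$. Since $\nu_i\le1/2$, we obtain \eqref{induct} with $\Gamma_i=\Gamma_{i-1}+\epsilon_i\hat\Gamma$.

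Finally, let $V=V_r$. In the coordinates $\zeta$, the input $\mu$ enters only $\dot\vartheta_r$. It adds $2b_r\vartheta_r\mu$ to $\dot V$, which gives \eqref{Vdot}. \qed

\subsection{Proof of Lemma \ref{lem:bound}}

The states of \eqref{opt}, and hence $e$, are bounded in terms of $Z_0$, and $p\le\bar\sigma\max|\chi|$. By \eqref{Vdot}, $V$ and $z$ are bounded in terms of $Z_0$, so solutions are complete. The set $\Xi$ is reached in a time bounded in the same way. We may therefore suppose that \eqref{opt} starts in $\Xi$, which is automatic when $Z_0$ is small.

On $I_j$ we have $\sigma\le N_j$, and hence $|\psi|\le N_j$. Gronwall's inequality and \eqref{basic} give the first part of \eqref{est1}, and also $\epsilon|e|\le chN_j$. Thus
\[
\dot V\le-4aV+ch^2N_j^2+ch^2p\sqrt V\qquad\text{on }I_j .
\]
The maximum $\bar Y$ of $\sqrt V$ on $I_j$ satisfies $\bar Y^2\le Y_j^2+ch^3N_j^2+ch^2N_j\bar Y$. This gives the second part of \eqref{est1}. For $j\ge1$ it follows that
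\[
Y_{j+1}^2\le e^{-4ah}Y_j^2+ch^3N_j^2+ch^2N_jY_j .
\]
Since $e^{-3ah}-e^{-4ah}\ge ah/2$, Young's inequality yields \eqref{est2}.

Next, $\frac{d}{dt}(\psi-\sigma)=-h^{-3}(\psi-\sigma)+\lambda\sigma-p$, and $p=0$ on $I_j\setminus J_j$. At any time of $I_j$ that is at least $h^2$ after the end of $J_j$, we get $|\psi-\sigma|\le(e^{-1/h}+h^3)N_j\le chN_j$. After $J_j$ we also have $|\dot\sigma|\le N_j$. This proves \eqref{est3}, and the bound on $M_1$ when $J_0$ is nonempty. When $J_0$ is empty, the same equation gives $M_1\le M_0+h^3N_0$.

In $\Xi$ we have $N_j\le c$, by \eqref{sigma}. Hence \eqref{est1} and \eqref{est2} give
\[
\sqrt{V(t)}\le2e^{-a(t-t_0)}Y_0+ch .
\]
Take $h$ so small that $ch\le1/2$. Then $V\le1$ after a time bounded in terms of $Y_0$, and at all times if $Y_0\le1/4$. \qed

\subsection{Proof of Lemma \ref{lem:avg}}

Let $\beta_j=\tilde\xi^{(1)}(t_j)$. We show that the mean of $v_0$ over $I_j$ is close to $\beta_j$.

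\emph{The mean of $v_0$.} Let $j\ge1$, $S=S_{j+1}$ and $I_j'=[t_j+2h^2,t_{j+1}]$. By \eqref{sector}, \eqref{ytilde}, \eqref{est1} and \eqref{est3},
\[
|g/\omega-(\beta_j+Sq)|\le c_1D_j\qquad\text{on }I_j',
\]
where $c_1$ is a constant of type $c$. Moreover, $h\sigma\le D_j$ and $\omega\ge1$. At points of $I_j'$ where $|\beta_j+Sq|>(c_1+1)D_j$, the saturation is therefore active and $v_0=\sigma\sgn(\beta_j+Sq)$.

At those points, the difference $v_0-S\sgn(\beta_j+Sq)$ has modulus at most $chN_j$. On the rest of $I_j'$ its modulus is at most $2S+chN_j$. If $S>0$, that set has measure at most $chD_j/S$, because $|\dot q|=2/h$. On $I_j\setminus I_j'$, which has length $2h^2$, the modulus is at most $2N_j$. As $q$ sweeps $[-1,1]$ at constant speed,
\[
\int_{I_j}S\sgn(\beta_j+Sq)\,dt=h\sat_S(\beta_j).
\]
It follows, also when $S=0$, that
\begin{equation}\label{mean}
\Big|\int_{I_j}v_0\,dt-h\sat_{S_{j+1}}(\beta_j)\Big|\le chD_j .
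\end{equation}

\emph{The range of the sweep.} Let $j\ge1$ and $H_j=-\varsigma_j\beta_j-S_j$. Since $r\ge2$, we have $|\dot{\tilde y}|\le C|z|$. By \eqref{equiv}, the variation of $\tilde y$ on $J_j$ is at most $C\tau(Z_j+P_j)\le C\tau(Y_j+N_j)$. This is at most $D_j$ for small $\tau$. By \eqref{sector}, \eqref{basic} and \eqref{ytilde}, on $J_j$ we then have
\[
-\varsigma_jg/\omega\ge H_j-cD_j,\qquad \bar\sigma-\sigma\ge|\beta_j|-S_j-P_j\ge H_j-P_j .
\]
So $p\ge|\chi|(H_j-P_j-cD_j)$, and integration gives $hP_j\ge H_j-P_j-cD_j$. We also have $hP_j\le D_j$, and $S_j+P_j\le S_{j+1}+D_j$ by \eqref{sigma}. Hence
\[
-\varsigma_j\beta_j\le S_{j+1}+cD_j .
\]
For $j\ge2$, apply this inequality also at $j-1$, where $\varsigma_{j-1}=-\varsigma_j$. Using $|\beta_j-\beta_{j-1}|\le cD_{j-1}$ and $S_j\le S_{j+1}+D_j$, we get $|\beta_j|\le S_{j+1}+c(D_j+D_{j-1})$. With \eqref{mean}, this gives
\begin{equation}\label{mean2}
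\Big|\int_{I_j}(v_0-\beta_j)\,dt\Big|\le ch(D_j+D_{j-1}).
\end{equation}

\emph{The decrease of $E_j$.} We have $\tilde\xi^\top Q\xi\ge0$ whenever $|\xi|_Q\ge R$. So \eqref{hg} and \eqref{opt} give
\[
\tfrac{d}{dt}|\tilde\xi|_Q^2\le-2|\tilde\xi|_Q^2-2\tilde\xi^\top QG_1\big(v_0-\tilde\xi^{(1)}\big).
\]
By \eqref{est1}, replacing $\tilde\xi$ by $\tilde\xi(t_j)$ changes the right side by at most $chN_j^2$. Integrating over $I_j$ and using \eqref{mean2}, we obtain
\[
E_{j+1}^2\le(1-2h)E_j^2+chE_j(D_j+D_{j-1})+ch^2N_j^2 .
\]
Young's inequality yields \eqref{est4}. \qed

\subsection{Proof of Lemma \ref{lem:window}}

We work on $J_j$ and write $Z=Z_j$ and $\varsigma=\varsigma_j$. Define the nondecreasing functions
\[
\mathcal P_r(t)=\int_{t_j}^tp,\qquad \mathcal P_i(t)=\int_{t_j}^t\mathcal P_{i+1}\quad(1\le i<r).
\]
We claim that, for small $\tau$ and $i=r,\dots,1$,
\begin{equation}\label{push}
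|(\tilde x_0,\dots,\tilde x_i)|\le C(Z+\mathcal P_i),\qquad
\varsigma\big(\tilde x_i-\tilde x_i(t_j)\big)\ge\mathcal P_i/C-C\tau Z .
\end{equation}
By \eqref{equiv}, $|z|\le C(Z+\mathcal P_r)$, which gives the first inequality for $i=r$. For $i<r$, the derivative of $(\tilde x_0,\dots,\tilde x_i)$ is bounded by $C|(\tilde x_0,\dots,\tilde x_{i+1})|$. The first inequality follows by downward induction.

In the window, $\varsigma q\ge1-2\tau/h\ge1/2$. Hence
\[
\varsigma\dot{\tilde x}_r\ge\tfrac12b_{\min}h^2p-C(Z+\mathcal P_r).
\]
For $i<r$, the second inequality at level $i+1$ and the first at level $i$ give
\[
\varsigma\dot{\tilde x}_i\ge\mathcal P_{i+1}/C-C(Z+\mathcal P_i).
\]
In both cases we integrate and use $\int_{t_j}^t\mathcal P_i\le\tau\mathcal P_i(t)$. For small $\tau$ this proves \eqref{push}.

Fix $C$ as in \eqref{push} for $i=1$, and put $H=(C\tau Z+\bar\delta-\varsigma\tilde y(t_j))_+$. By \eqref{sector} and the definition of $p$,
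\[
p\le\Lambda(\bar\delta-\varsigma\tilde y)_+\le\Lambda\,(H-\mathcal P_1/C)_+ .
\]
If $H=0$, then $P_j=0$. Otherwise let $t^*$ be the last time in $J_j$ with $\mathcal P_1\le CH$. Then $p=0$ on the remainder of $J_j$, so $\mathcal P_r(t^*)=P_j$. Put $\rho^*=P_j/(\Lambda H)$. Since $p\le\Lambda H$, we have $t^*-t_j\ge\rho^*$ and $\mathcal P_r(t^*-\rho)\ge\Lambda H(\rho^*-\rho)$ for $0\le\rho\le\rho^*$. The formula for repeated integration gives
\[
CH\ge\mathcal P_1(t^*)\ge\int_0^{\rho^*}\frac{\rho^{r-2}}{(r-2)!}\,\Lambda H(\rho^*-\rho)\,d\rho=\frac{P_j^{\,r}}{r!\,(\Lambda H)^{r-1}} .
\]
Therefore $P_j\le(r!\,C)^{1/r}\Lambda^{1-1/r}H$, which is \eqref{est5}. \qed

\end{document}
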